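\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage[allcolors=blue,colorlinks=true]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}[1]{\medskip\noindent\underline{\textbf{Proof of #1:}}\ }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{\bf Thresholding Is Minimax Optimal for Ising Models with Latent Variables: The $\sqrt{s}$ Signal Condition Cannot Be Relaxed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural recordings capture a small part of a circuit, so connectivity graphs have to be estimated in the presence of many latent neurons. \citet{wang2021} assumed that the latent variables move each covariance by $O(\sqrt{\log p/n})$ and studied graph recovery by hard thresholding. Their guarantee requires edges of strength $\sqrt{s\log p/n}$, where $s$ is the total number of edges, and they suggested extending it to Ising models. The factor $\sqrt s$ looks like an artifact of a Frobenius-norm argument, and for Gaussian data other estimators avoid it. We prove the Ising extension and show that there no estimator avoids it, even on graphs of degree four. If latent spins move each correlation by at most $\eta$ and edges have strength at least $\theta$, the largest $\eta$ that allows exact recovery is of order $\theta/\sqrt s$. Beyond it, the optimal number of wrong edges is of order $s\eta^2/\theta^2$. Thresholding attains both rates. They do not improve when all moments up to order $k$ are controlled, provided degree $2k$ is allowed. The proof constructs two bounded-degree Ising models whose graphs differ in an edge of strength $\theta$ and whose moments up to order $k$ agree within $O(\theta/\sqrt s)$.
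\end{abstract}

\section{Introduction}

Functional connectivity between neurons is often summarized by a graphical model, Gaussian for fluorescence traces and Ising for binned spikes \citep{schneidman2006}. In either case most neurons go unrecorded, and they distort the dependence among those that are recorded. \citet{wang2021} proposed to handle this by fitting an $\ell_1$-penalized likelihood and discarding the small coefficients. In their guarantee, the weakest edge must exceed the distortion by a factor $\sqrt s$, where $s$ counts the edges of the whole graph. It is natural to doubt that detecting one edge should depend on how many edges lie elsewhere. In this paper we show that for binary data it does, and at exactly this rate.

\subsection{Related Work}

For jointly Gaussian observed and hidden variables, the observed covariance is $(S^*-L^*)^{-1}$. Here $S^*$ is the observed block of the full precision matrix and $L^*$ arises from marginalization \citep{chandrasekaran2012}. The target is the support of $S^*$. For $p$ observed variables and $n$ samples, Theorem 3 of \citet{wang2021} gives selection consistency of the thresholded graphical Lasso under eigenvalue bounds and the conditions
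\begin{equation}\label{eq:wa}
\big\|(S^*-L^*)^{-1}-(S^*)^{-1}\big\|_\infty\lesssim\sqrt{\frac{\log p}{n}},
\qquad
\theta_{\min}\gtrsim\sqrt{\frac{s\log p}{n}},
\end{equation}
where $\|\cdot\|_\infty$ is the entrywise maximum and $\theta_{\min}$ is the weakest edge. The factor $\sqrt s$ enters because each entry of the error is bounded by its Frobenius norm, which is controlled as in \citet{rothman2008}. They give no lower bound, and their conclusion names Ising models as a next case. A signal condition on the Frobenius scale also appears in the recent thresholding result of \citet{peng2026}. Thresholded CLIME \citep{cai2011,ren2012} needs no such factor; see Section~\ref{sec:gauss}.

Without latent variables, Ising graphs of bounded degree and bounded couplings can be learned from a number of samples logarithmic in $p$ \citep{bms2013,santhanam2012,bresler2015,vuffray2016}. With unrestricted latent variables, \citet{bogdanov2008} and \citet{bkm2019} proved computational hardness results.

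Another line of research asks what can be learned from low-order moments. Exact correlations determine an Ising model, although inverting the moment map is computationally hard \citep{bgs2014,montanari2015}. \citet{jayakumar2026} recover the graph from moments of order $O(\gamma+\log(1/\theta_{\min}))$ known to an accuracy independent of $p$, where $\gamma$ bounds the total coupling at a vertex. The closest lower-bound construction that we know is due to \citet{bento2011}. They imitate one edge by $p-2$ parallel paths of length two, matching all correlations within $O(p^{-1/2})$. Their graph has degree $p-2$ and its couplings are themselves of order $p^{-1/2}$. The discrepancy is therefore as large as the weakest edge, and the example does not bear on the factor $\sqrt s$ in \eqref{eq:wa}.

\subsection{Contribution}

We determine, up to constants, how much latent distortion Ising graph selection can tolerate. The upper bound follows the route of \citet{wang2021} and is short. Our main contribution is the matching lower bound. It holds for every estimator, with unlimited samples and computation, and it uses bounded degrees, bounded couplings and no external fields. It gives the sharp rate for both exact and approximate recovery.

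The construction borrows several known devices. These are low-temperature phases used as bits \citep{sly2010}, the contour argument of \citet{peierls1936}, noisy majority gates \citep{vonneumann1956}, the simulation of circuits by Markov random fields \citep{bogdanov2008}, and the random masking used in private circuits \citep{ishai2003}. All proofs are in the Supplementary Materials.

\section{Thresholded Ising Lasso In the Presence of Latent Variables}

For couplings $J=(J_{ij})_{i<j}$, with $J_{ji}=J_{ij}$, the Ising model on $\{-1,1\}^p$ is
\[
P_J(x)=Z(J)^{-1}\exp\Big(\sum_{i<j}J_{ij}x_ix_j\Big).
\]
Its edge set is $E(J)=\{ij:J_{ij}\ne0\}$. Norms of $J$ are vector norms. Write $x_T=\prod_{i\in T}x_i$ and
\[
D_k(P,Q)=\max_{|T|\le k}\big|\E_Px_T-\E_Qx_T\big|.
\]
Odd moments vanish in all our models, so we take $k\ge2$ to be even.

\begin{assumption}\label{a1}
The $n$ samples are i.i.d.\ from $Q$, the marginal law of $p$ observed spins in an Ising model with finitely many additional hidden spins. The couplings among the observed spins are $J^*$.
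\end{assumption}

\begin{assumption}\label{a2}
The graph $E(J^*)$ has at most $s$ edges and maximum degree at most $d$, where $1\le s\le dp/2$. On every edge, $\theta\le|J^*_{ij}|\le\beta$.
\end{assumption}

\begin{assumption}\label{a3}
$D_k(Q,P_{J^*})\le\eta$.
\end{assumption}

The matrix $(S^*)^{-1}$ in \eqref{eq:wa} is the covariance obtained by deleting the hidden variables from the network, and $P_{J^*}$ is the law obtained in the same way. So Assumption~\ref{a3} with $k=2$ and $\eta\asymp\sqrt{\log p/n}$ is the first condition in \eqref{eq:wa}. A larger $k$ makes the assumption stronger.

Let $\widehat\mu_{ij}$ be the sample mean of $x_ix_j$. Put $\gamma=d\beta$ and $\mathcal K=\{J:\max_i\sum_j|J_{ij}|\le\gamma\}$. We take the $\ell_1$-penalized likelihood estimator \citep{lee2006} over $\mathcal K$ and threshold it:
\[
\widehat J^\lambda=\argmin_{J\in\mathcal K}\big\{\log Z(J)-\langle J,\widehat\mu\rangle+\lambda\|J\|_1\big\},
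\qquad
\widetilde J^{\lambda,\tau}_{ij}=\widehat J^\lambda_{ij}\,\mathbf 1\{|\widehat J^\lambda_{ij}|>\tau\}.
\]
We call $\widetilde J^{\lambda,\tau}$ the thresholded Ising Lasso. The program is convex, but it involves the partition function, and we make no claim about running time.

The first lemma takes the place of the Gaussian eigenvalue conditions. Related variance bounds appear in \citet{dagan2021}.

\begin{lemma}\label{lem:curv}
For every $J\in\mathcal K$ we have $\nabla^2\log Z(J)\succeq e^{-4\gamma}I$.
\end{lemma}

\begin{proposition}\label{prop:frob}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $\lambda=\eta+\sqrt{8\log p/n}$. With probability at least $1-p^{-2}$,
\[
\|\widehat J^\lambda-J^*\|_2\le4e^{4\gamma}\sqrt s\,\lambda .
\]
\end{proposition}

\begin{theorem}\label{thm:upper}
In the setting of Proposition~\ref{prop:frob}, take $\tau=\theta/2$. With probability at least $1-p^{-2}$,
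\[
\#\big\{i<j:\sign\widetilde J^{\lambda,\tau}_{ij}\ne\sign J^*_{ij}\big\}\le64e^{8\gamma}\,\frac{s\lambda^2}{\theta^2}.
\]
In particular, the signed graph is recovered exactly on this event if $\theta>8e^{4\gamma}\sqrt s\,\lambda$.
\end{theorem}

The proof uses Assumption~\ref{a3} only for pairs. It also allows the entire $\ell_2$ error to sit in a single entry. We show next that neither step loses more than a constant.

\section{Lower Bounds In the Presence of Latent Variables}

\subsection{Two Graphs with Nearly the Same Moments}

Our main construction is a statement about fully observed models.

\begin{theorem}\label{thm:pair}
For every even $k\ge2$ there are positive constants $\beta_0,\theta_0,s_0,C_0$, depending only on $k$, with the following property. For all $0<\theta\le\theta_0$ and $s\ge s_0$ there are couplings $J^0,J^1$ on a common set of at most $s$ spins such that:
\begin{enumerate}
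\item[(i)] both graphs have at most $s$ edges and maximum degree at most $2k$, and all nonzero couplings have absolute value in $[\theta,\beta_0]$;
\item[(ii)] $E(J^1)$ consists of $E(J^0)$ and one more edge, whose coupling is $\theta$;
\item[(iii)] $D_k(P_{J^0},P_{J^1})\le C_0\,\theta/\sqrt s$.
\end{enumerate}
\end{theorem}

Hidden spins can turn the first model into the second exactly. Taking disjoint copies then gives a lower bound at every level of distortion.

\begin{theorem}\label{thm:lower}
Let $d\ge2k$, $\beta\ge\beta_0$ and $\theta\le\theta_0$. There are $c_1,C_1>0$, depending only on $k$ and $d$, such that the following holds whenever $C_1\theta/\sqrt s\le\eta\le\theta$. For every $n$ and every estimator $\widehat E$, some model satisfying Assumptions~\ref{a1}--\ref{a3} has
\[
\mathbb P\Big(|\widehat E\,\triangle\,E(J^*)|\ge c_1\frac{s\eta^2}{\theta^2}\Big)\ge\frac12 .
\]
The full graph of this model, hidden spins included, has maximum degree at most $2k$.
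\end{theorem}

Once $n\ge\eta^{-2}\log p$, Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to factors depending only on $k,d,\beta$. In the scaling \eqref{eq:wa}, where the sample size also sets the permitted distortion, they read as follows.

\begin{corollary}\label{cor}
Let $d\ge2k$, $\beta\ge\beta_0$, $\theta\le\theta_0$ and $\eta=\sqrt{\log p/n}$. There are $c,C>0$, depending only on $k,d,\beta$, such that under Assumptions~\ref{a1}--\ref{a3}:
\begin{enumerate}
\item[(a)] if $\theta\ge C\sqrt{s\log p/n}$, the thresholded Ising Lasso recovers the graph with probability at least $1-p^{-2}$ in every model;
\item[(b)] if $\theta\le c\sqrt{s\log p/n}$, every estimator fails with probability at least $1/2$ in some model.
\end{enumerate}
\end{corollary}

Here is the idea of Theorem~\ref{thm:pair}. The disputed edge joins two spins $y_1,y_2$. Each is attached to $2k-1$ large ferromagnets, and the overall sign of each ferromagnet is a noisy copy of that spin. There is a polynomial $F$ in these signs that has the same correlation as $y_1y_2$ with every function of $k$ of these components. Reweighting by $1+F\tanh\theta$ therefore imitates the edge.

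It remains to produce this weight from pairwise couplings, without exposing any spin that reveals $F$. We compute the monomials of $\log(1+F\tanh\theta)$ by masked circuits whose outputs carry a signal of size $\delta$. We then change about $s$ output couplings by $O(\theta\delta)$ each. Every moment of order at most $k$ is off by only $O(\theta\delta)$, while the changes add up to a weight of size $s\theta\delta^2$. The choice $\delta\asymp s^{-1/2}$ gives the theorem.

\subsection{Comparison: Ising Versus Gaussian Graphical Models}\label{sec:gauss}

Theorem~\ref{thm:pair} has no Gaussian counterpart. If two precision matrices have absolute row sums at most $B$, the identity $S-S'=S(S'^{-1}-S^{-1})S'$ gives
\[
\|S-S'\|_\infty\le B^2\|S^{-1}-S'^{-1}\|_\infty .
\]
The entrywise bound for CLIME \citep{cai2011} rests on the same kind of inequality. For bounded $B$, Gaussian graph selection thus tolerates a covariance distortion of order $\theta$, whatever the size of the graph. For Ising models of degree four with $s\asymp p$, the tolerance is of order $\theta/\sqrt p$.

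In particular, the correlation matrices of distinct bounded-degree Ising graphs need not be separated entrywise by an amount independent of $p$. Such a separation is therefore unavailable for analyzing decoders that match correlations in the maximum norm, such as the unknown-weight decoder of \citet{santhanam2012}. This does not affect the logarithmic sample complexity of the fully observed problem, where higher moments can be trusted.

\subsection{Extensions: Graphs of Lower Degree}

A short argument, in the spirit of interaction screening \citep{vuffray2016}, shows that the degree in Theorem~\ref{thm:pair} can hardly be reduced.

\begin{proposition}\label{prop:low}
Suppose that $d\le2k-2$, or that $k=2$ and $d=3$. If $J$ and $J'$ have maximum degree at most $d$ and couplings bounded by $\beta$, then
\[
\|J-J'\|_\infty\le C\,D_k(P_J,P_{J'}),
\]
where $C$ depends only on $k$ and $\beta$.
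\end{proposition}

In these cases $Q$ determines the graph whenever $\eta<\theta/(2C)$. So under the covariance assumption of \citet{wang2021}, four is exactly the degree at which the factor $\sqrt s$ becomes necessary. For $k\ge4$, the single value $d=2k-1$ is not settled here.

\section{Conclusion}

The thresholding guarantee of \citet{wang2021} carries over to Ising models, and there its dependence on $s$, $\theta$ and $\eta$ is optimal. Latent spins that barely move any low-order moment can still create a false edge of constant strength. Removing the factor $\sqrt s$ therefore requires a further assumption, such as weak couplings or control of moments of higher order. Our examples are engineered and contain low-temperature components. We have not optimized the dependence of the constants on $k$, $d$ and $\beta$.

\newpage
\appendix
\begin{center}{\bf\Large Supplementary Materials}\end{center}

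\section{Thresholded Ising Lasso}

\pf{Lemma~\ref{lem:curv}}
We must show that $f=\sum_{i<j}\Delta_{ij}x_ix_j$ has $\Var_Jf\ge e^{-4\gamma}\|\Delta\|_2^2$. We use the coupling of \citet{edwards1988}. Given $x$, independently open each edge satisfying $J_{ij}x_ix_j>0$ with probability $1-e^{-2|J_{ij}|}$. Since
\[
e^{J_{ij}x_ix_j}\propto e^{-2|J_{ij}|}+(1-e^{-2|J_{ij}|})\mathbf 1\{J_{ij}x_ix_j>0\},
\]
the law of $x$ given the open edges is uniform on the configurations that satisfy them. Let $T$ be the set of vertices on no open edge. Given the open edges and the spins outside $T$, the spins in $T$ are independent and uniform. The conditional variance of $f$ is thus at least $\sum_{i<j}\Delta_{ij}^2\mathbf 1\{i,j\in T\}$. Finally, $\mathbb P(i,j\in T\mid x)\ge e^{-4\gamma}$ for every $x$.
\done

\pf{Proposition~\ref{prop:frob}}
Let $\mu^*=\nabla\log Z(J^*)$, the vector of correlations of $P_{J^*}$. By Hoeffding's inequality, a union bound and Assumption~\ref{a3}, we have $\|\widehat\mu-\mu^*\|_\infty\le\lambda$ with probability at least $1-p^{-2}$. Put $\Delta=\widehat J^\lambda-J^*$ and $E=E(J^*)$. The set $\mathcal K$ is convex and contains $J^*$. On the event above, Lemma~\ref{lem:curv} and the optimality of $\widehat J^\lambda$ give
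\begin{align*}
\tfrac12e^{-4\gamma}\|\Delta\|_2^2
&\le\langle\Delta,\widehat\mu-\mu^*\rangle+\lambda\big(\|J^*\|_1-\|\widehat J^\lambda\|_1\big)\\
&\le\lambda\|\Delta\|_1+\lambda\big(\|\Delta_E\|_1-\|\Delta_{E^c}\|_1\big)
\le2\lambda\sqrt s\,\|\Delta\|_2 .
\end{align*}
This is the claim.
\done

\pf{Theorem~\ref{thm:upper}}
A pair with $|\Delta_{ij}|<\theta/2$ receives the correct sign. There are at most $4\|\Delta\|_2^2/\theta^2$ other pairs.
\done

\section{Two Graphs with Nearly the Same Moments}

Throughout this section, constants in $O(\cdot)$ depend only on $k$. Put
\[
r=2k-1,\qquad t=2r .
\]

\subsection{Gates}

Suppose we add new spins to an Ising model, and their conditional law given the old spins is a constant times the exponential of a quadratic form. The result is again an Ising model, and the law of the old spins is unchanged. Adding an independent uniform spin is one such operation. We use four more.

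\paragraph{Copy.} A copy of a spin $a$ with strength $b$ is a new spin $a'$ with conditional law $e^{baa'}/(2\cosh b)$. It equals $a$ times an independent sign of mean $\tanh b$.

\paragraph{Majority gate.} Take copies $b_1,b_2,b_3$ of three input spins, with a strength $\beta_0\ge1$ to be chosen. We call these copies \emph{ports}. Add an output $c$ with conditional law
\[
\frac{\exp\{\beta_0c(b_1+b_2+b_3)\}}{2\cosh\{\beta_0(b_1+b_2+b_3)\}} .
\]
The logarithm of the denominator is a constant plus $\frac14\log(2\cosh2\beta_0-1)\,(b_1b_2+b_1b_3+b_2b_3)$, so this law has the required form.

\paragraph{Parity gate.} Take ports $b_1,b_2,b_3$ of strength $1$. Add an output $c$ and two \emph{auxiliary} spins $w,w'$, with conditional law proportional to
\[
\exp\big\{w(b_1+b_2+b_3-c)+w'(b_1+b_2-b_3+c)-\alpha(b_1b_2-b_3c)\big\},
\qquad\alpha=\tfrac14\log\cosh4 .
\]
For $(b_1b_2,b_3c)=(1,-1),(1,1),(-1,-1),(-1,1)$, the product
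\[
\cosh(b_1+b_2+b_3-c)\cosh(b_1+b_2-b_3+c)
\]
equals $\cosh4,\ \cosh^22,\ \cosh^22,\ 1$, respectively. Summing over $w,w'$ therefore leaves a constant times $\exp(Kb_1b_2b_3c)$, where $K=\log\cosh2-\alpha>0$. So the normalizing constant does not depend on the ports, and $c$ equals $b_1b_2b_3$ times an independent sign of mean $\tanh K$.

\paragraph{Link.} Take ports $b_1,b_2$ of strength $1$ on two input spins. Add an auxiliary spin $w$ with conditional law $e^{w(b_1+b_2)}/(2\cosh(b_1+b_2))$. This puts the coupling $-\frac12\log\cosh2\approx-0.66$ on the pair $b_1,b_2$. We call this pair the \emph{link edge}.

\medskip
Auxiliary spins are never used as inputs. Ports and auxiliary spins have degree at most $4$, and the ports of a link have degree $3$. A gate output has degree $3$ inside its gate and will be used as an input only once. Every coupling created has absolute value in $[0.4,\beta_0]$.

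\subsection{Relays}

A relay applies a small weight to the product of $t$ spins while concealing that product from low-order moments. Let $h>k$ be an even integer and let $m=2^h$.

A \emph{cell} has input spins $\iota_1,\dots,\iota_t$. It contains new independent uniform spins $\omega_1,\dots,\omega_t$, called masks, with $\omega_{t+1}=\omega_1$. For each $j$ it contains a parity gate on $(\iota_j,\omega_j,\omega_{j+1})$, followed by a copy $o_j$ of strength $1$ of the gate's output. This gate and $o_j$ form \emph{lane} $j$. The masks belong to no lane. The outputs of the cell are $o_1,\dots,o_t$.

Thus $o_j$ is $\iota_j\omega_j\omega_{j+1}$ times an independent sign. In the product $o_I$, the masks all cancel only if $I=\emptyset$ or $I=[t]$. Hence
\begin{equation}\label{eq:cell}
\E[o_I\mid\iota]=
\begin{cases}
1,&I=\emptyset,\\
\rho\,\iota_{[t]},&I=[t],\\
0,&\text{otherwise},
\end{cases}
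\qquad\rho=(\tanh K\,\tanh^41)^t\in(0,\tfrac14].
\end{equation}

A \emph{decoder} takes the $t$ outputs of a cell. It multiplies the first $t-1$ of them using $(t-2)/2$ parity gates in series, and places a link on the result and the last output. Let $z$ be the product of the two ends of the link edge. Then $\E[z\mid o]=\rho_1o_{[t]}$, where $\rho_1\in(0,1)$ depends only on $k$.

A \emph{relay} with inputs $a=(a_1,\dots,a_t)$ is built on the following rooted tree. Start with a path of $h$ vertices, and make its last vertex the root of a complete binary tree of depth $h$. Put a cell at each vertex. The first cell takes $a$ as input, and every other cell takes the outputs of its parent. Put a decoder below each of the $m$ leaves, and write $z_\ell$ for the variable $z$ at leaf $\ell$.

A relay has $O(m)$ spins, all of degree at most $4$; we do not count the inputs among them. Each path from the root to a leaf has $2h$ cells. Put
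\[
\delta=\rho^{2h},\qquad\chi=a_1\cdots a_t .
\]

\begin{lemma}[Relay]\label{lem:relay}
Let $q$ be a product of $j\le k$ spins of a relay.
\begin{enumerate}
\item[(a)] $\E[q\mid a]=f(a)+O(\delta)$, where $f=O(1)$ depends on at most $j$ of the inputs.
\item[(b)] $\sum_\ell|\E[qz_\ell\mid a]|\le2k$.
\item[(c)] Let $|\xi|\le\rho_1\delta/(2m)$. There are numbers $U>0$ and $\zeta$, not depending on $q$, with $|\zeta|\le2|\xi|/(\rho_1m\delta)$, such that $R=U^{-1}\prod_\ell(1+\zeta z_\ell)$ satisfies
\[
\E[R\mid a]=1+\xi\chi,\qquad\E[Rq\mid a]=\E[q\mid a]+O(|\zeta|).
\]
\end{enumerate}
\end{lemma}

\pf{Lemma~\ref{lem:relay}}
Call a cell or decoder \emph{marked} if it contains a spin of $q$. Call an index $i\in[t]$ marked if lane $i$ of some cell contains a spin of $q$. At most $j$ cells and decoders are marked, and at most $j$ indices.

(a) Given all other spins, the auxiliary spins are independent, and the mean of each depends on at most four spins of its own gate or link. Integrating them out turns $q$ into a combination of at most $16^k$ monomials, with coefficients bounded by $1$. These monomials involve only marked cells and decoders, and only lanes with marked indices. It suffices to show that each such monomial $q'$ has a conditional mean that either depends only on the inputs with marked indices, or is at most $\rho^{-k}\delta$ in absolute value. We may assume this mean is nonzero.

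Every non-auxiliary spin is a product of inputs, masks and independent noise signs. Consider the part of $q'$ that lies in a cell $v$ or below it. Its conditional mean given the inputs $\iota$ of $v$ is therefore $c_v\,\iota_{I_v}$, for some $I_v\subseteq[t]$ and $0<c_v\le1$. The same holds for a decoder, which we regard as the only child of its leaf. Let $O_v$ be the symmetric difference of the sets $I_{v'}$ over the children $v'$ of $v$. To compute $c_v\,\iota_{I_v}$, we multiply $\prod_{v'}c_{v'}$ by the conditional mean of $o_{O_v}$ times the part of $q'$ in $v$. This yields two rules.
\begin{itemize}
\item If the cell $v$ is unmarked, then $I_v=O_v\in\{\emptyset,[t]\}$ by \eqref{eq:cell}. When $I_v=[t]$, the cell contributes a factor $\rho$.
\item If the index $i$ is unmarked, then for every cell $v$ we have $i\in I_v$ if and only if $i\in O_v$. This is because $\iota_i$ enters only lane $i$.
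\end{itemize}
Since $h>k$, the initial path contains an unmarked cell $v$. Suppose that $I_v=\emptyset$. The cells above $v$ have one child each, so the second rule shows that $I_{\rm root}$ contains only marked indices. This is the first alternative.

Suppose instead that $I_v=[t]$. Since $t>k$, there is an unmarked index $i$. By the second rule, $i\in I_w$ for all cells $w$ above $v$. Moreover, whenever $i\in I_w$, some child $w'$ of $w$ has $i\in I_{w'}$. So $i\in I_w$ along an entire path from the root to a leaf. At least $2h-k$ cells on this path are unmarked, and each of them contributes $\rho$. All other factors are at most $1$, so $c_{\rm root}\le\rho^{-k}\delta$.

(b) Call a vertex of the binary tree clean if nothing at or below it is marked. Suppose the leaf $\ell$ has exactly $g$ clean ancestors in the binary tree, counting itself. Integrating out the subtree of the highest one gives $|\E[qz_\ell\mid a]|\le\rho^g$, by \eqref{eq:cell}; for $g=0$ this bound is trivial. If $g\le h$, the ancestor at height $g$ is not clean. At most $k$ vertices at any one height are not clean, so there are at most $k2^g$ such leaves. This count also holds for $g=h+1$. The sum is thus at most $k\sum_{g\ge0}(2\rho)^g\le2k$.

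(c) By \eqref{eq:cell}, every set $B$ of leaves has $\E[\prod_{\ell\in B}z_\ell\mid a]=c_B\chi^{|B|}$ with $0\le c_B\le1$, and $c_{\{\ell\}}=\rho_1\delta$. Therefore
\[
\E\Big[\prod_\ell(1+\zeta z_\ell)\,\Big|\,a\Big]=U(\zeta)+V(\zeta)\chi,
\]
where $U$ is an even polynomial and $V$ is an odd one, both with nonnegative coefficients. For $0\le\zeta\le m^{-2}$,
\[
1\le U(\zeta)\le\cosh(m\zeta)\le1+\zeta\le2,\qquad V(\zeta)\ge\rho_1m\delta\zeta .
\]
By the intermediate value theorem and oddness, $V(\zeta)/U(\zeta)=\xi$ for some $\zeta$ with $|\zeta|\le2|\xi|/(\rho_1m\delta)\le m^{-2}$. Taking $U=U(\zeta)$ gives the first identity. The second follows from (b), from $U=1+O(|\zeta|)$, and from the pointwise bound
\[
\Big|\prod_\ell(1+\zeta z_\ell)-1-\zeta\sum_\ell z_\ell\Big|\le m^2\zeta^2\le|\zeta| .
\]
This completes the proof.
\done

\subsection{Magnets and Readers}

We use one external fact. There is an absolute constant $\kappa>0$ such that, for every sufficiently large even $N$, some $3$-regular graph on $N$ vertices has at least $\kappa|A|$ edges leaving every vertex set $A$ with $|A|\le N/2$ \citep{bollobas1988}.

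Set $\varepsilon=\rho^{16}/15$, and fix $\beta_0\ge1$ such that
\[
32e^{-2\beta_0}\le\varepsilon,\qquad16e^{-2\kappa\beta_0}\le\varepsilon .
\]
Relays do not involve $\beta_0$, so this choice is not circular, and it depends only on $k$. Put $N=2\lceil\delta^{-2}\rceil$. From now on $h$ is sufficiently large in terms of $k$.

A \emph{magnet} is such a graph on $N$ vertices, with coupling $\beta_0$ on every edge and a distinguished vertex $v_0$. Let $\pi$ be its Ising law. Its \emph{sign} $\sigma$ is the majority value of its spins, with ties broken by $x_{v_0}$. Thus $\sigma$ is an odd function of the spins.

\begin{lemma}[Peierls bound]\label{lem:peierls}
For every vertex set $T$, we have $\pi(x_v\ne\sigma\text{ for all }v\in T)\le\varepsilon^{|T|}$.
\end{lemma}

\pf{Lemma~\ref{lem:peierls}}
Let $T\ne\emptyset$. On the event in question, let $A$ be the union of the components of $\{v:x_v\ne\sigma\}$ that meet $T$. Then $|T|\le|A|\le N/2$, and every edge leaving $A$ joins opposite spins. For a fixed $A$, flipping its spins shows that this last event has probability at most $e^{-2\beta_0\kappa|A|}$. There are at most $8^j$ possible sets $A$ of size $j$, because a breadth-first search from $T$ describes $A$ with three bits per vertex. The probability is therefore at most $\sum_{j\ge|T|}(\varepsilon/2)^j\le\varepsilon^{|T|}$.
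\done

The \emph{core} consists of two spins $y_1,y_2$ and $t$ magnets. The distinguished vertices of magnets $1,\dots,r$ are joined to $y_1$, and those of the other $r$ magnets to $y_2$, all with coupling $\beta_0$. By symmetry, $y_1$ and $y_2$ are independent and uniform. Given them, the magnets are independent, and a magnet attached to $y$ has law $\pi(x)(1+yx_{v_0}\tanh\beta_0)$. So each magnet has marginal law $\pi$, and
\begin{equation}\label{eq:rho0}
\E[\sigma\mid y]=\rho_0y,\qquad\rho_0=\tanh\beta_0\;\E_\pi[\sigma x_{v_0}]\in[\tfrac12,1],
\end{equation}
where the lower bound follows from Lemma~\ref{lem:peierls}.

A \emph{reader} on a magnet is a complete ternary tree of majority gates of depth $h/2$. Its $3^{h/2}$ inputs are distinct spins of the magnet other than $v_0$. Different readers will have disjoint inputs.

We realize each majority gate as a random function, by drawing its response to each of the eight input patterns in advance, independently of everything else. Let $a$ be the output of a reader. Let its \emph{ideal output} $\widetilde a$ be the output of the same random functions when every input is replaced by $\sigma$.

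\begin{lemma}[Reader]\label{lem:reader}
Given the core, the ideal outputs of different readers are independent, and $\E[\widetilde a\mid\text{core}]=\nu\sigma$ for a number $\nu\in[\frac12,1]$ common to all readers. Moreover, $\mathbb P(a\ne\widetilde a)\le\delta^4$.
\end{lemma}

\pf{Lemma~\ref{lem:reader}}
Independence holds by construction, and the form of the mean follows from the spin-flip symmetry of the gates.

Call an input \emph{defective} if it differs from $\sigma$. Call a gate defective if it fails to output the majority on some pattern; this has probability at most $8\cdot4e^{-2\beta_0}\le\varepsilon$. By Lemma~\ref{lem:peierls} and independence, any set $W$ of inputs and gates of the reader is entirely defective with probability at most $\varepsilon^{|W|}$.

Say that an event has \emph{weight} at most $f$ in a subtree if it implies that some set $W$ in a fixed family of subsets of that subtree is entirely defective, where $\sum_W\varepsilon^{|W|}\le f$. The weight bounds the probability. Weights add under unions, and they multiply under intersections of events in disjoint subtrees.

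Call an input \emph{suspect} if it is defective. Call a gate suspect if it is defective or has at least two suspect children. A node that is not suspect has value $\sigma$ in both runs. Being suspect at height $j$ has weight at most $f_j$, where
\[
f_0=\varepsilon,\qquad f_{j+1}=\varepsilon+3f_j^2 .
\]
By induction $f_j\le2\varepsilon$. In particular $\nu\ge1-4\varepsilon\ge\frac12$.

The two runs can differ at a gate only if they differ at one of its children and, in addition, the gate is defective or another child is suspect. So a difference at height $j$ has weight at most $f'_j$, where
\[
f'_0=\varepsilon,\qquad f'_{j+1}=3f'_j(\varepsilon+2f_j)\le15\varepsilon f'_j .
\]
Hence $\mathbb P(a\ne\widetilde a)\le(15\varepsilon)^{h/2}=\rho^{8h}=\delta^4$.
\done

\subsection{Imitating an Edge}

A \emph{block} is one of the spins $y_1,y_2$, or a magnet together with all its readers. Let $\sigma_1,\dots,\sigma_t$ be the signs of the magnets.

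\begin{lemma}[Imitation]\label{lem:imitate}
There is an even function $F=F(\sigma_1,\dots,\sigma_t)=O(1)$ such that $\E[Ff]=\E[y_1y_2f]$ for every function $f$ of at most $k$ blocks.
\end{lemma}

\pf{Lemma~\ref{lem:imitate}}
Define
\[
\phi(w)=\frac{\int_0^w(\rho_0^2-u^2)^{k-1}\,du}{\int_0^{\rho_0}(\rho_0^2-u^2)^{k-1}\,du}.
\]
This is an odd polynomial of degree $r$, and its coefficients are $O(1)$ by \eqref{eq:rho0}. It satisfies $\phi(\pm\rho_0)=\pm1$, and its derivatives of orders $1,\dots,k-1$ vanish at $\pm\rho_0$. Let $e_j$ be the $j$th elementary symmetric polynomial in $r$ variables. Obtain $\Phi$ from $\phi$ by replacing each $w^j$ with $e_j/\binom rj$. Then $\Phi$ is odd, symmetric and affine in each variable, and $\Phi(w,\dots,w)=\phi(w)$.

For $y=\pm1$, expand $\Phi$ around $(\rho_0y,\dots,\rho_0y)$. By symmetry the expansion is a combination of the $e_j$, and restricting to the diagonal identifies the coefficients:
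\[
\Phi(\sigma_1,\dots,\sigma_r)=y+\sum_{j=k}^r\frac{\phi^{(j)}(\rho_0y)}{j!\binom rj}\,e_j(\sigma_1-\rho_0y,\dots,\sigma_r-\rho_0y).
\]
Take $y=y_1$. Given $y_1$, the magnet blocks are independent and the variables $\sigma_u-\rho_0y_1$ are centered. Each monomial in the sum contains at least $k$ of these variables. Therefore
\begin{equation}\label{eq:robust}
\E\big[\Phi(\sigma_1,\dots,\sigma_r)\,\big|\,y_1\text{ and any }k-1\text{ or fewer magnet blocks}\big]=y_1 .
\end{equation}
The same holds on the side of $y_2$, and the two sides are independent.

Put $F=\Phi(\sigma_1,\dots,\sigma_r)\,\Phi(\sigma_{r+1},\dots,\sigma_t)$. If $f$ involves only one side, both expectations vanish, because the factor from the other side has mean zero. Otherwise $f$ involves at most $k-1$ blocks on each side. Conditioning on these blocks and on $y_1,y_2$, the claim follows from \eqref{eq:robust}.
\done

\subsection{The Two Models}

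\pf{Theorem~\ref{thm:pair}}
Write $\vartheta=\tanh\theta$. Choose $\theta_0\le0.4$ so that $|\vartheta F|\le\frac12$ whenever $\theta\le\theta_0$. Since $F$ is even, we have a Fourier expansion
\begin{equation}\label{eq:fourier}
\log(1+\vartheta F)=\sum_{S\subseteq[t],\ |S|\text{ even}}g_S\,\sigma_S,\qquad g_S=O(\theta).
\end{equation}

\emph{The base model.} Let $M=\lceil N/m\rceil$. Since $\delta\le16^{-h}=m^{-4}$, we have $1/M\le m\delta^2\le\delta$. Start from the core. For each nonempty $S\subseteq[t]$ of even size, add $M$ relays, said to be of type $S$. The inputs of each such relay are the outputs of $t$ readers of its own. One of these readers is on each magnet in $S$, and the remaining $t-|S|$, an even number, are on magnet $1$.

The readers need $O(M3^{h/2})=O(N(\sqrt3/2)^h)$ inputs in total, so for large $h$ these can be chosen disjoint. Call the resulting Ising model $P_\circ$. It has $O(N)$ spins and edges. The spins $y_1,y_2$ have degree $2k-1$, and all others have degree at most $4\le2k$. Expectations below are under $P_\circ$, and $\mathcal F$ is the $\sigma$-field of the spins in the core and the readers. Given $\mathcal F$, the relays are independent.

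\emph{The model with the edge.} Let $J^1$ be the base model with the coupling $\theta$ added on $y_1y_2$. Since $\E y_1y_2=0$,
\[
P_{J^1}=(1+\vartheta y_1y_2)\,P_\circ .
\]

\emph{The model without the edge.} Consider a relay $i$ of type $S_i$, and let $\chi_i$ be the product of its inputs. Apply Lemma~\ref{lem:relay}(c) with
\[
\xi_i=\nu^{-t}\tanh(g_{S_i}/M)=O(\theta m\delta^2).
\]
The hypothesis on $\xi_i$ holds for large $h$, because $m^2\delta\to0$. The lemma gives $\zeta_i=O(\theta\delta)$. Let $R_i$ be the weight from the lemma multiplied by $\cosh(g_{S_i}/M)$. Then
\begin{align}
\E[R_i\mid\mathcal F]&=\psi_i(\chi_i),\quad\text{where }\psi_i(\chi)=\cosh(g_{S_i}/M)+\nu^{-t}\sinh(g_{S_i}/M)\,\chi,\label{eq:R1}\\
\E[R_iq_i\mid\mathcal F]&=\E[q_i\mid\mathcal F]+O(\theta\delta),\label{eq:R2}
\end{align}
for every product $q_i$ of at most $k$ spins of relay $i$. Define
\[
R=e^{g_\emptyset}\prod_iR_i,\qquad P_{J^0}=\frac{R}{\E R}\,P_\circ .
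\]
This is the base model with $\operatorname{artanh}\zeta_i$ added to every link edge of relay $i$. For large $h$, those couplings still have absolute value in $[0.4,1]$. So $J^0$ has the same graph as the base model. This proves (ii) and the bounds on degrees and couplings in (i).

\emph{Comparison of moments.} We claim that every product $q$ of at most $k$ spins, including the empty product, satisfies
\begin{equation}\label{eq:main}
\E[Rq]=\E[(1+\vartheta y_1y_2)q]+O(\theta\delta).
\end{equation}
Let $B$ be the set of relays $i$ such that $q$ has a spin in relay $i$ or in one of its readers. Then $|B|\le k$. Write $q=q_0\prod_{i\in B}q_i$, where $q_0$ collects the spins in the core and the readers, and $q_i$ collects those in relay $i$. Put
\[
\bar q=\E[q\mid\mathcal F]=q_0\prod_{i\in B}\E[q_i\mid\mathcal F].
\]
This is bounded by $1$, and it depends only on the core and on the readers of the relays in $B$.

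First we integrate out the relays. Let $G=e^{g_\emptyset}\prod_{i\notin B}\psi_i(\chi_i)$. The product has $O(M)$ factors, each equal to $1+O(\theta/M)$. So $G=1+O(\theta)$, whatever the values of the $\chi_i$. By conditional independence, \eqref{eq:R1} and \eqref{eq:R2},
\begin{equation}\label{eq:s1}
\E[Rq]=\E[G\bar q]+O(\theta\delta).
\end{equation}

Next we integrate out the readers of the relays outside $B$. Define $\widetilde\chi_i$ and $\widetilde G$ by using their ideal outputs. We always have $|G-\widetilde G|=O(\theta)$, and $G=\widetilde G$ unless one of $O(M)$ readers differs from its ideal output. Lemma~\ref{lem:reader} gives
\[
\E|G-\widetilde G|=O(\theta M\delta^4)=O(\theta\delta).
\]
Condition on the core and on the readers of the relays in $B$. The variables $\widetilde\chi_i$ with $i\notin B$ are then independent, with means $\nu^t\sigma_{S_i}$. So $\psi_i(\widetilde\chi_i)$ has conditional mean $\exp(g_{S_i}\sigma_{S_i}/M)$. By \eqref{eq:fourier}, the conditional mean of $\widetilde G$ is
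\[
(1+\vartheta F)\prod_{i\in B}\exp(-g_{S_i}\sigma_{S_i}/M)=1+\vartheta F+O(\theta/M).
\]
It follows that
\begin{equation}\label{eq:s2}
\E[G\bar q]=\E[(1+\vartheta F)\bar q]+O(\theta\delta).
\end{equation}

Finally, each spin of $q_0$ lies in one block, and so does each input of a relay. By Lemma~\ref{lem:relay}(a), we have $\bar q=f+O(\delta)$ for a function $f$ of at most $k$ blocks. Lemma~\ref{lem:imitate} then gives
\begin{equation}\label{eq:s3}
\vartheta\,\E[(F-y_1y_2)\bar q]=O(\theta\delta).
\end{equation}
Since $y_1y_2$ is $\mathcal F$-measurable, \eqref{eq:s1}--\eqref{eq:s3} prove \eqref{eq:main}.

Taking $q=1$ shows that $\E R=1+O(\theta\delta)$. Dividing \eqref{eq:main} by $\E R$, we obtain
\[
D_k(P_{J^0},P_{J^1})=O(\theta\delta).
\]
The numbers of spins and edges are at most $C\delta^{-2}=C\rho^{-4h}$, where $C$ depends only on $k$. Given $s\ge s_0$, take the largest even $h$ with $C\rho^{-4h}\le s$. If $s_0$ is large enough, this $h$ meets all the requirements above. By maximality $\delta=O(s^{-1/2})$, which completes the proof of (i) and (iii).
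\done

\section{Lower Bounds In the Presence of Latent Variables}

\pf{Theorem~\ref{thm:lower}}
Let $s_1=\lceil\max\{s_0,(kC_0\theta/\eta)^2\}\rceil$. Since $\eta\le\theta$, we have $s_1\le C_2\theta^2/\eta^2$ with $C_2$ depending only on $k$. Let $s'=\min\{s,p\}\ge2s/d$, and take $C_1^2=dC_2/2$. Then $s_1\le s'$, and
\[
b=\lfloor s'/s_1\rfloor\ge\frac{s'}{2s_1}\ge\frac{s\eta^2}{dC_2\theta^2}.
\]
Apply Theorem~\ref{thm:pair} with $s_1$ in place of $s$. Let $\bar J^0$ and $\bar J^1$ consist of $b$ disjoint copies of $J^0$ and $J^1$, respectively, padded with isolated spins to reach $p$. Both satisfy Assumption~\ref{a2}, and their graphs differ in $b$ edges. A moment of order at most $k$ factors over the copies, with at most $k$ nontrivial factors, each in $[-1,1]$. Hence
\[
D_k(P_{\bar J^0},P_{\bar J^1})\le kC_0\theta/\sqrt{s_1}\le\eta .
\]

We now give two latent variable models with the same observed law $Q=P_{\bar J^1}$. The first has $J^*=\bar J^1$ and no hidden spins. The second has $J^*=\bar J^0$ and one hidden spin $w$ for each pair with $\Delta_{ij}=\bar J^1_{ij}-\bar J^0_{ij}\ne0$. This spin contributes the term $u\,w\,(x_i+\sign(\Delta_{ij})x_j)$ to the exponent, where $\frac12\log\cosh2u=|\Delta_{ij}|$. Summing over $w$ gives a constant times $e^{\Delta_{ij}x_ix_j}$, so the observed law is indeed $P_{\bar J^1}$.

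The pairs in question are the copies of $y_1y_2$ and link edges. They are disjoint, and their ends have degree at most $2k-1$ in $\bar J^0$. So the full graph has degree at most $2k$.

Both models satisfy Assumptions~\ref{a1}--\ref{a3}, and $\widehat E$ has the same law under both. Every edge set is at distance at least $b/2$ from one of the two graphs. For one of the two models, this event therefore has probability at least $1/2$. Take $c_1=1/(2dC_2)$.
\done

\pf{Corollary~\ref{cor}}
Part (a) is Theorem~\ref{thm:upper}. For (b), take $c=1/C_1$, so that $\eta\ge C_1\theta/\sqrt s$. If $\eta\le\theta$, apply Theorem~\ref{thm:lower}. If $\eta>\theta$, compare the empty graph with a single edge of strength $\theta$. Their moments differ by at most $\tanh\theta<\eta$, and one hidden spin makes the observed laws equal.
\done

\section{Graphs of Lower Degree}

\pf{Proposition~\ref{prop:low}}
Here positive constants $c,C$ depend only on $k$ and $\beta$. Fix a vertex $u$. Let $w$ and $w'$ be its vectors of couplings under $J$ and $J'$, and let $\Delta=w'-w$. The conditional variance of any spin given the others is at least $c$, so $\E_{J'}(\Delta\cdot x)^2\ge c\|\Delta\|_\infty^2$. We will find a polynomial $\Psi$ of degree at most $k+1$, whose coefficients have absolute sum at most $C\|\Delta\|_\infty$, such that
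\[
\E_J\Psi\le0,\qquad\E_{J'}\Psi\ge c\,\E_{J'}(\Delta\cdot x)^2 .
\]
Moments of the odd order $k+1$ vanish under both models. So this gives $c\|\Delta\|_\infty^2\le C\|\Delta\|_\infty D_k(P_J,P_{J'})$, as required.

If $d\le2k-2$, write $w=w^{(1)}+w^{(2)}$ with disjoint supports of size at most $k-1$, and take
\[
\Psi=(\Delta\cdot x)\Big[\mathbf 1\{x_u=1\}e^{-2w^{(1)}\cdot x}-\mathbf 1\{x_u=-1\}e^{2w^{(2)}\cdot x}\Big].
\]
Each term in brackets is bounded and depends on at most $k$ spins, and $\Delta$ has at most $2d$ nonzero entries. This gives the bounds on the degree and the coefficients. Given the spins other than $u$, the mean of $\Psi$ under $J$ is zero. Under $J'$ it is
\[
P_{J'}(x_u=-1\mid x_{-u})\,e^{2w^{(2)}\cdot x}\,(\Delta\cdot x)\big(e^{2\Delta\cdot x}-1\big)\ge c\,(\Delta\cdot x)^2 .
\]

If $k=2$ and $d=3$, take the conditional log-likelihood ratio
\[
\Psi=x_u\,\Delta\cdot x-\log\cosh(w'\cdot x)+\log\cosh(w\cdot x).
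\]
An even function of at most three spins is a polynomial of degree at most two, so $\Psi$ has degree at most two. It depends on at most seven spins and is bounded by $2\|\Delta\|_1$, which gives the bound on its coefficients. Its conditional mean under $J$ is minus a Kullback--Leibler divergence. Under $J'$ it is the divergence between two laws of $x_u$ whose log-odds are bounded and differ by $2\Delta\cdot x$. That divergence is at least $c(\Delta\cdot x)^2$.
\done

\end{document}
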